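# An Exact and Efficient Inference Method for Synthetic Controls with Unit Roots and Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series inference for synthetic controls with trending outcomes usually assumes that the synthetic control removes the trend. We give a test that does not need this assumption. It imposes the null hypothesis and changes the signs of cosine transforms of the data. In Gaussian panels with arbitrary stochastic trends and unknown cointegration, it is exact for every sample size, post-treatment horizon, number of controls, and estimator. With a fixed number of controls, one version detects permanent effects at the oracle rate for every pattern of cointegration, and attains the oracle power whenever any valid test can. A low-frequency version remains asymptotically valid without Gaussianity. We also determine the behavior of the conformal test of Chernozhukov, Wüthrich and Zhu when the fit is spurious. With many controls, its critical value is too small by exactly a factor of $\sqrt2$, so a nominal 10% test has limiting size 24.5%.

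## 1 Introduction

We study inference on the effect of a policy that is applied to one unit. There are $J$ control units, $T_0$ periods before the policy, and $T_*$ periods after it. The untreated outcome is predicted by a method such as synthetic control (SC), difference-in-differences, or a factor model.

Chernozhukov, Wüthrich and Zhu (2021, CWZ henceforth) fit such a model under the null hypothesis and permute its residuals over time. Their test is exact for exchangeable data. It tolerates non-stationarity if the model is correct, and misspecification if the data are stationary. When both are present, their simulations show rejection rates of up to 98% at the 10% level. They conclude that non-stationary data call for either a correct model or a transformation to stationarity.

Aggregate outcomes usually trend, and the researcher rarely knows whether some combination of controls shares the trend of the treated unit. If none does, the fit in levels is spurious. If one does, a test on first differences can waste most of the information, because a permanent effect then appears in a single period.

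This paper shows that no choice between these cases is needed. Least squares estimators depend on the data through a matrix of second moments. That matrix is invariant under all orthogonal transformations of the time axis, of which permutations are a small part. We use another group of such transformations, namely sign changes in the cosine basis. This group preserves the law of Gaussian white noise and of Gaussian random walks simultaneously, whatever their cross-sectional covariances.

We obtain four results.

**(i) Exact Validity.** The test is exact for all $T_0$, $T_*$ and $J$, every cointegration structure, and every estimator (Theorem 1). Variants cover deterministic trends, average effects, and moving average dynamics.

**(ii) Optimal Power.** For fixed $J$, one exact test detects every permanent effect that an oracle who knows the covariances can detect. We give a sharp condition for the oracle's local power to be attainable by a valid test, and our test attains it under that condition (Theorem 2). Without cointegration, and with $\ell_1$-bounded weights, this efficiency extends to $\log J=o(T)$, where $T=T_0+T_*$ (Lemma 1).

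**(iii) Robustness.** A low-frequency version is asymptotically exact for non-Gaussian linear processes, uniformly over estimators and cointegrating vectors (Theorem 3).

**(iv) A $\sqrt2$ Law for the Conformal Test.** Estimation under the null inflates the variance of the last residual by $2-DW/2$, where $DW$ is the Durbin–Watson statistic (Theorem 4). For a spurious SC with many controls, this factor tends to 2 and determines the limiting size of the CWZ test (Theorem 5).

The finite sample statements require Gaussianity. We do not cover unrestricted non-stationarity or autoregressive roots local to one.

**Related Literature.** Masini and Medeiros (2021), Harvey and Thiele (2021), and Cattaneo, Feng and Titiunik (2021) treat non-stationary SC problems under cointegration. Chernozhukov, Wüthrich and Zhu (2026) and Spruk (2026) base inference on splitting the pre-treatment period. Shi, Xi and Xie (2025) and Liu and Xu (2026a) propose estimators that guard against spurious fits. The tests of Abadie, Diamond and Hainmueller (2010), Lei and Sudijono (2024), and Liu and Xu (2026b) allow trends but need a symmetry across units, which we do not impose.

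Several of our tools are classical. The cosine diagonalization appears in Durbin and Watson (1950). Kunitomo and Sato (2013) use a multivariate version to estimate random walk plus noise models, and Müller and Watson (2008) base low-frequency inference on cosine transforms. Theiler et al. (1992), Kirch (2007), and Wagner and Dray (2015) randomize spectral coefficients. Our randomization arguments follow Hoeffding (1952), Efron (1969), and Canay, Romano and Shaikh (2017). Efficient regression by frequency bands is due to Hannan (1963), and our lower bound is a contiguity argument in the spirit of Elliott (1998). Theorem 5 belongs to the theory of spurious regression (Granger and Newbold, 1974; Phillips, 1998). To our knowledge, exact SC inference under unknown cointegration, its optimality, and the $\sqrt2$ law are new.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first unit vector, and $\preceq$ for the positive semidefinite order. The standard normal distribution function is $\Phi$, with $\bar\Phi=1-\Phi$ and $\bar\Phi(z_\alpha)=\alpha$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $T$. Limits are taken as $T\to\infty$.

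## 2 A Sign-Change Inference Method

### 2.1 The Counterfactual Model

Let $Y_t^N\in\mathbb R^{J+1}$ collect the untreated outcomes in period $t$, with the treated unit first and $J\ge1$. For that unit we observe $Y_{1t}^N+\theta_t$, where the effects $\theta_t$ are fixed and vanish for $t\le T_0$. Our main model is the following.

**Assumption 1 (Stochastic Trends).**
$$Y_t^N=\mu+\sum_{s=1}^t\eta_s+\varepsilon_t,$$
where all $\eta_s\sim N(0,B)$ and $\varepsilon_t\sim N(0,A)$ are mutually independent. The vector $\mu$ and the positive semidefinite matrices $A$ and $B$ are arbitrary and unknown.

The cointegrating vectors form the null space of $B$. The data are iid if $B=0$, and every synthetic control is spurious if $B$ is nonsingular. Near cointegration and models with any number of random walk factors lie in between. We assume no relation between the treated unit and the controls.

The next assumption is weaker. It allows unit-specific drifts and correlation between $\eta_t$ and $\varepsilon_t$.

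**Assumption 2 (Moving Average Increments).** The sequence $Y^N_{t+1}-Y^N_t$ is stationary and Gaussian. Its mean is arbitrary, and its autocovariances vanish beyond lag one.

### 2.2 Hypotheses, Test Statistics, and $p$-Values

To test $H_0:\theta=\theta^0$, subtract $\theta_t^0$ from the treated outcome and call the resulting data vector $Z_t$. Under $H_0$, $Z_t=Y_t^N$. For $k=1,\dots,T-1$, define
$$\phi_k(t)=\sqrt{\frac2T}\cos\frac{\pi k(t-1/2)}{T},\qquad \omega_k=4\sin^2\frac{\pi k}{2T},\qquad \tilde Z_k=\sum_{t=1}^T\phi_k(t)Z_t .$$
The $\phi_k$ are an orthonormal basis of the vectors with sum zero. Thus the $\tilde Z_k$ carry the same information as the data with unit means removed.

Fix a set of frequencies $\mathcal F$. Let $S$ be any statistic computed from $\tilde Z=(\tilde Z_k)_{k\in\mathcal F}$, and write $s\tilde Z=(s_k\tilde Z_k)_{k\in\mathcal F}$.

**Definition of $p$-Value.**
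$$\hat p=2^{-|\mathcal F|}\sum_{s\in\{-1,1\}^{\mathcal F}}\mathbf 1\{S(s\tilde Z)\ge S(\tilde Z)\}.$$
The randomized version $\hat p_U\le\hat p$ gives ties the weight $U$, an independent uniform variable on $(0,1)$.

Unless stated otherwise, $\mathcal F=\{1,\dots,T-1\}$. Confidence sets are obtained by inverting the test.

### 2.3 Models for Counterfactual Proxies

**Second-moment estimators.** These have residuals $\hat u_t=(Z_t-\bar Z)'\hat b$, where $\hat b$ is a measurable function of
$$G=\sum_t(Z_t-\bar Z)(Z_t-\bar Z)'=\sum_k\tilde Z_k\tilde Z_k'.$$
Examples, all with unit intercepts, are difference-in-differences, SC, constrained and penalized regression, principal components, and nuclear norm estimators. Sign changes leave $G$ unchanged. One therefore fits the model once and changes the signs of the residual transforms $\tilde u_k=\tilde Z_k'\hat b$. Other estimators can be used by refitting.

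**Band-specific estimators.** The best weights may differ between low and high frequencies. Put $V_k=\sqrt{\omega_k}\,\tilde Z_k$ and divide the frequencies into consecutive bands. On a band of length $m$, let $\hat\Sigma=m^{-1}\sum V_kV_k'$. Let $\hat b$ minimize $b'\hat\Sigma b$ over $b=(1,-w')'$ with $w\in\mathcal W$, and set $\hat g_k=\hat b/(\hat b'\hat\Sigma\hat b)$ for every $k$ in the band. Our statistic for a permanent effect is
$$S_{\rm band}=\sum_k d_k\,\hat g_k'V_k,\qquad d_k=-\sqrt{\frac2T}\sin\frac{\pi kT_0}{T}.$$
The $\hat g_k$ are also unaffected by sign changes.

*Band least squares* is the case $\mathcal W=\mathbb R^J$ in which the band starting at frequency $k$ has length $2J+10+\lfloor k^{1/3}\rfloor$. An incomplete last band is merged with the preceding one.

## 3 Theory

### 3.1 Exact Validity under Unit Roots and Misspecification

**Theorem 1 (Exact Validity).** *In each case below, for all $T_0$, $T_*$, $J$ and $S$, the variable $\hat p_U$ is uniform on $(0,1)$. In particular, $P(\hat p\le\alpha)\le\alpha$.*

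*(a) Assumption 1 and $H_0$ hold.*

*(b) Assumption 2 and $H_0$ hold, and $\mathcal F$ contains only even frequencies.*

*(c) Assumption 1 holds, and each coordinate of $Z_t-Y_t^N$ has its time path in a known subspace $\mathcal D\subset\mathbb R^T$ that contains the constants. The $\phi_k$ are replaced by an orthonormal basis of $\mathcal D^\perp$ that diagonalizes the form $\sum_{s,t}\min(s,t)a_sa_t$.*

Part (c) allows unit-specific linear trends and seasonal effects. In particular, it covers the simulation design of CWZ with a trending factor and serially independent errors.

Part (c) also tests hypotheses about the average effect, leaving the path of effects unrestricted. Let $\mathcal D$ be spanned by the constants and the post-treatment paths with sum zero. Then $T_0$ signs remain to be changed, however large $T_*$ is.

**Remark 1 (Longer Dynamics).** Suppose the increments are stationary, Gaussian and $\ell$-dependent. Average the data over windows of equal length, omitting $\ell-1$ periods between consecutive windows. Non-adjacent differences of these averages involve increments more than $\ell$ periods apart. The averages therefore satisfy Assumption 2, and part (b) applies to them.

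### 3.2 Optimal Power under Unknown Cointegration

Impose Assumption 1 with $A+B$ nonsingular, and consider the alternative $\theta_t-\theta^0_t=\vartheta>0$ for all $t>T_0$. The proof of Theorem 1 shows that the $V_k$ are independent, with
$$V_k\sim N(\vartheta d_ke_1,\Omega_k),\qquad \Omega_k=B+\omega_kA. \tag{1}$$
Define
$$g_k=\Omega_k^{-1}e_1,\qquad \gamma_k=e_1'g_k,\qquad I=\sum_kd_k^2\gamma_k,\qquad \iota_k=d_k^2\gamma_k/I.$$
Thus $I$ is the Fisher information for $\vartheta$, and $\iota_k$ is the share at frequency $k$.

Call a test *invariant* if it depends on the data only through $\tilde Z$. An oracle who knows $A$ and $B$ rejects for large values of $S^*=\sum_kd_kg_k'V_k\sim N(\vartheta I,I)$. By the Neyman–Pearson lemma, its power $\Phi(\vartheta\sqrt I-z_\alpha)$ is the largest among invariant level-$\alpha$ tests.

For fixed $A$ and $B$, the detectable effect size $I^{-1/2}$ is of order one if the treated unit is not cointegrated with the controls. It is of order $(T_0T_*/T)^{-1/2}$ if it is.

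**Assumption 3 (In-Sample Consistency).** Under $H_0$, $\sum_kd_k^2\{(\hat g_k-g_k)'V_k\}^2=o_P(I)$.

This assumption is used for power only.

**Theorem 2 (Optimal Power).** *Let $0<\alpha<1/2$ and $h>0$. Let $J$, $T_*$, $A$ and $B$ vary arbitrarily with $T$, and use the statistic $S_{\rm band}$.*

*(a) If $\iota_1\to0$ and Assumption 3 holds, then $P(\hat p\le\alpha)\to\Phi(h-z_\alpha)$ at $\vartheta=h/\sqrt I$.*

*(b) If $\liminf\iota_1>0$, no sequence of invariant tests attains this limit while having asymptotic level $\alpha$ uniformly over Assumption 1.*

*(c) Let $J$ be fixed and use band least squares. Then Assumption 3 holds whenever $\iota_1\to0$. Moreover, whatever the behavior of $\iota_1$, $P(\hat p\le\alpha)\to1$ whenever $\vartheta\sqrt I\to\infty$.*

We show in the Appendix that $\iota_1\le\pi^2T_*/T$. For fixed $J$, the exact test is therefore efficient for every cointegration structure if $T_*=o(T)$.

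Without cointegration, and for fixed $A$ and $B$, we have $\gamma_k\asymp1$ and $\iota_1\lesssim1/T$. The test is then efficient at every horizon. When $\iota_1$ stays away from zero, every valid test loses power, and ours still has the oracle rate.

**Lemma 1 (Many Controls).** *Suppose that $\gamma_1$ and the diagonal entries of $A+B$ are bounded, that $\|g_k\|_1/\gamma_k\le1+K$ for all $k$ and a constant $K$, and that $\log J=o(T)$. Use $\mathcal W=\{w:\|w\|_1\le K\}$ and bands of length between $m$ and $2m$, where $\log(JT)=o(m)$ and $m=o(T)$. Then $\iota_1\to0$ and Assumption 3 holds.*

This is the constrained Lasso of CWZ, applied band by band. If the conditions of Lemma 1 fail, the size of the test is unaffected.

### 3.3 Approximate Validity without Gaussianity

**Assumption 4 (Linear Processes).**
$$Y_t^N=\mu+\delta t+\Lambda_1\sum_{s=1}^t\eta_s+\Lambda_2\varepsilon_t,\qquad (\eta_t',\varepsilon_t')'=\sum_{i\ge0}C_i\xi_{t-i}.$$
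The law of $(\eta_t,\varepsilon_t)_t$ is fixed, $\sum_i\|C_i\|<\infty$, and the long-run covariance matrices of $\eta_t$ and of $\varepsilon_t$ are nonsingular. The $\xi_t$ are iid with mean zero and identity covariance. Their density $f$ has finite Fisher information, that is, $\nabla\sqrt f\in L^2$.

This includes cointegrated systems in the triangular form of Phillips (1991), with serial correlation and endogeneity.

**Theorem 3 (Approximate Validity).** *Let Assumption 4 and $H_0$ hold, and let $\mathcal F$ be a fixed finite set of even frequencies. Then*
$$\sup|P(\hat p_U\le\alpha)-\alpha|\to0,$$
*where the supremum is over $\alpha$, $T_*$, $J$, $\mu$, $\delta$, $\Lambda_1$, $\Lambda_2$, and all measurable statistics of $(\tilde Z_k)_{k\in\mathcal F}$.*

The estimator must be computed from the frequencies in $\mathcal F$. It need not be consistent, stable, or continuous. Discarding odd frequencies has a cost: when $T_0=T_*$, the even frequencies carry no information about a constant effect, and an unbalanced window should be used.

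## 4 The Conformal Test under Spurious Regression

Let $T_*=1$, so that the CWZ $p$-value is $\hat p_{\rm CWZ}=T^{-1}\sum_t\mathbf 1\{|\hat u_t|\ge|\hat u_T|\}$. For a second-moment estimator with $\hat u\ne0$ almost surely, define
$$\hat\sigma^2=\frac{\|\hat u\|^2}{T},\qquad DW=\frac{\sum_{t<T}(\hat u_{t+1}-\hat u_t)^2}{\|\hat u\|^2},\qquad \kappa=\frac{\max_k\tilde u_k^2}{\|\hat u\|^2}.$$

**Theorem 4 (End-of-Sample Inflation).** *Let Assumption 1 and $H_0$ hold.*

*(a) For all $T$, $J$ and $x>0$,*
$$E\frac{\hat u_T^2}{\hat\sigma^2(2-DW/2)}=1,\qquad P\Big(|\hat u_T|>x\hat\sigma\sqrt{2-DW/2}\Big)\le2e^{-x^2/2}.$$

*(b) If $\kappa\to0$ and $DW\to D\in[0,4)$ in probability, then*
$$P(\hat p_{\rm CWZ}\le\alpha)\to2\bar\Phi\Big(z_{\alpha/2}\big/\sqrt{2-D/2}\Big).$$

The reason is that every low-frequency cosine peaks at the end of the sample, where its square is about twice its average square. Part (a) shows that the inflation never exceeds two, however badly the model is misspecified or overfitted. The next result shows that SC attains this bound.

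**Theorem 5 (The $\sqrt2$ Law).** *Let $W_1,\dots,W_{J+1}$ be independent standard Brownian motions, and let the scales $\sigma_j$ be bounded above and away from zero. Suppose that*
$$\max_{j,t}|Y^N_{jt}-\mu_j-\sigma_jW_j(t)|=O_P(r_T),$$
*with $J\to\infty$, $\log J=o(T)$, and $r_T\log^3(JT)=o(\sqrt T)$. Fit the weights by least squares with an intercept, over a closed convex set that contains the simplex and lies in the unit $\ell_1$-ball. Then, under $H_0$,*
$$P(\hat p_{\rm CWZ}\le\alpha)\to2\bar\Phi(z_{\alpha/2}/\sqrt2).$$
*The sign-change test with statistic $|\hat u_T|$ has limiting size $\alpha$.*

The limit is 24.5% for $\alpha=0.10$ and 16.6% for $\alpha=0.05$. It is the same for SC and constrained Lasso.

Gaussianity is not needed here. Consider independent random walks whose standardized increments have a common law with a finite moment generating function near zero. The coupling of Komlós, Major and Tusnády (1976) and a union bound give $r_T=\log(JT)$, so the theorem applies when $J\to\infty$ and $\log J=o(T^{1/8})$.

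## Appendix: Proofs

Throughout, $s=(s_k)$ is a vector of independent uniform signs, independent of the data.

### A.1 Proof of Theorem 1

Let $\psi_k(t)=\sqrt{2/T}\sin(\pi kt/T)$. The matrix $(\psi_k(t))_{1\le k,t<T}$ is orthogonal, and $\psi_k(0)=\psi_k(T)=0$. Summation by parts gives
$$V_k=-\sum_{t=1}^{T-1}\psi_k(t)(Z_{t+1}-Z_t). \tag{2}$$
Under Assumption 2, let $\Gamma_0$ and $\Gamma_1$ be the autocovariances of the increments, and put $a_{kl}=\sum_{t=0}^{T-1}\psi_k(t+1)\psi_l(t)$. Then
$$\operatorname{Cov}(V_k,V_l)=\mathbf 1\{k=l\}\Gamma_0+a_{kl}\Gamma_1+a_{lk}\Gamma_1'.$$
The identity $\psi_k(t+1)+\psi_k(t-1)=2\cos(\pi k/T)\psi_k(t)$ yields
$$a_{kl}+a_{lk}=2\cos(\pi k/T)\mathbf 1\{k=l\}. \tag{3}$$

In case (a), $\Gamma_0=B+2A$ and $\Gamma_1=-A$. By (3), the $V_k$ are independent $N(0,B+\omega_kA)$. A permanent effect adds $\vartheta e_1$ to the increment at $t=T_0$, so (2) also gives (1).

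In case (b), use $\psi_k(T-t)=(-1)^{k+1}\psi_k(t)$. It implies $a_{kl}=(-1)^{k+l}a_{lk}$, so $a_{kl}=0$ for distinct even $k,l$ by (3). It also implies $\sum_t\psi_k(t)=0$ for even $k$. The even $V_k$ are thus independent and centered.

In case (c), the $\tilde Z_k$ are centered and jointly Gaussian, with
$$\operatorname{Cov}(\tilde Z_k,\tilde Z_l)=A\sum_t\phi_k(t)\phi_l(t)+B\sum_{t,t'}\min(t,t')\phi_k(t)\phi_l(t').$$
This vanishes for $k\ne l$.

In every case, $s\tilde Z$ has the law of $\tilde Z$. Sign changes form a group, so, given $\tilde Z$, the value of $\hat p_U$ at $s\tilde Z$ is the randomized probability integral transform of $-S(s\tilde Z)$. It is therefore uniform. ∎

### A.2 Proof of Theorem 2

We first describe how the information is spread across frequencies.

**Lemma A.1.** *Let $\tau=\min(T_0,T_*)/T$. Then*
$$\iota_k\le\min\Big(k^2\iota_1,\frac4k\Big),\qquad \sum_k\gamma_k\le\frac{4\gamma_1}{\iota_1},\qquad \iota_k+\iota_{k+1}\ge\frac{\iota_1}{2(k+1)^2},\qquad \iota_1\le\pi^2\tau .$$

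*Proof.* Concavity of the sine gives
$$\Omega_k\preceq\Omega_l\preceq(l/k)^2\Omega_k\qquad(k\le l). \tag{4}$$
Hence $\gamma_k$ is nonincreasing and $\gamma_k\ge\gamma_1/k^2$. Also $d_k^2=(2/T)\sin^2(\pi k\tau)$. With $d_0=0$, the addition formula gives
$$|d_k|\le k|d_1|,\qquad d_k^2\le2(d_l^2+d_{k-l}^2),\qquad d_1^2\le2(d_k^2+d_{k-1}^2).$$

The first inequality gives $\iota_k\le k^2\iota_1$. Summing the second over $l\le k$ gives $kd_k^2\gamma_k\le4\sum_{l\le k}d_l^2\gamma_l\le4I$. Multiplying the third by $\gamma_k$ and summing gives $d_1^2\sum_k\gamma_k\le4I$. The third also gives the bound on $\iota_k+\iota_{k+1}$, because $\gamma_k\ge\gamma_{k+1}\ge\gamma_1/(k+1)^2$.

Finally, for $k\le1/(2\tau)$ we have $d_k^2\ge4k^2d_1^2/\pi^2$, and so $\iota_k\ge4\iota_1/\pi^2$. There are at least $1/(4\tau)$ such $k$, and the shares sum to one. ∎

**Part (a).** By Lemma A.1, $\max_k\iota_k\to0$. Work first under $H_0$, and put
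$$x_k=d_k\hat g_k'V_k/\sqrt I,\qquad x_k^*=d_kg_k'V_k/\sqrt I.$$
The $x_k^*$ are independent $N(0,\iota_k)$, and $\sum_k\iota_k^2\to0$. Hence $\sum_k(x_k^*)^2\to1$ and $\max_k|x_k^*|\to0$ in probability. Assumption 3 transfers both limits to the $x_k$. By the Berry–Esseen theorem, the conditional distribution function of $\sum_ks_kx_k$ converges uniformly to $\Phi$ in probability.

The $\hat g_k$ are invariant under sign changes. Thus $\sum_k(x_k-x_k^*)$ has the law of $\sum_ks_k(x_k-x_k^*)$, whose conditional variance is $o_P(1)$. We obtain
$$\hat p=\bar\Phi(S^*/\sqrt I)+o_P(1).$$
The alternative has likelihood ratio $\exp(hS^*/\sqrt I-h^2/2)$ and is contiguous to the null. The expansion therefore also holds under the alternative, where $S^*/\sqrt I\sim N(h,1)$.

**Part (b).** Suppose that tests $\varphi_T$ have both properties. Put $N=S^*/\sqrt I$, $\varphi^*=\mathbf 1\{N>z_\alpha\}$, and $\ell(x)=e^{hx-h^2/2}$. Under the null law $P_0$,
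$$E_0\big[|\varphi^*-\varphi_T|\,|\ell(N)-\ell(z_\alpha)|\big]=E_0\big[(\varphi^*-\varphi_T)\{\ell(N)-\ell(z_\alpha)\}\big]\le o(1).$$
Since $N$ is standard normal, $E_0|\varphi_T-\varphi^*|\to0$.

Let $P_1$ be the null law with $B$ replaced by $B+ve_1e_1'$, where $v=1/(2\gamma_1)$. After whitening, this multiplies one variance at frequency $k$ by $1+v\gamma_k$. Hence
$$E_0(dP_1/dP_0)^2=\prod_k(1-v^2\gamma_k^2)^{-1/2}.$$
The product is bounded, since $v\gamma_k\le1/2$ and $\sum_kv^2\gamma_k^2\le1/\iota_1$ by Lemma A.1. The Cauchy–Schwarz inequality gives $E_1|\varphi_T-\varphi^*|\to0$.

Under $P_1$, however, $N$ is centered normal with variance
$$1+v\sum_kd_k^2\gamma_k^2/I\ge1+\iota_1/2.$$
Since $z_\alpha>0$, it follows that $\liminf E_1\varphi_T>\alpha$, a contradiction.

**Part (c).** Constants may depend on $J$. The proof has four steps.

**Step 1:** reduce to covariances that are constant on bands.

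For a frequency $k$, let $k_0$ be the first frequency in its band. That band has length $m\asymp k^{1/3}$. Let $P$ be the law (1), and let $Q$ be the same law with each $\Omega_k$ replaced by $\Omega_{k_0}$. By (4),
$$\Omega_{k_0}\preceq\Omega_k\preceq(1+Ck^{-2/3})\Omega_{k_0}. \tag{5}$$
Thus $\mathrm{KL}(P\|Q)\lesssim\sum_kk^{-4/3}\lesssim1$, uniformly in $\vartheta$. For any event $E$,
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log\{1/Q(E)\}}.$$
It is therefore enough to prove both claims under $Q$.

**Step 2:** verify Assumption 3.

Here $\hat g_k=\hat\Sigma^{-1}e_1$. Under $Q$ and $H_0$, the vectors within a band are iid. Averaging over the band and using the inverse Wishart mean,
$$E\{(\hat g_k-g_{k_0})'V_k\}^2=E\,e_1'\hat\Sigma^{-1}e_1-\gamma_{k_0}=\gamma_{k_0}\frac{J+2}{m-J-2}.$$
By (5), $\gamma_{k_0}\lesssim\gamma_k$ and $E\{(g_k-g_{k_0})'V_k\}^2\lesssim\gamma_kk^{-4/3}$. The sum in Assumption 3 thus has expectation at most $CI\sum_k\iota_kk^{-1/3}$. This is $o(I)$, because each fixed $\iota_k$ tends to zero.

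**Step 3:** bound the contribution of one band under the alternative.

Let $d$ be the vector of the $d_k$ in the band. Let $X$ be the $m\times J$ matrix of control coordinates of the $V_k$, and let $M$ project onto the orthogonal complement of its columns. If $r$ is the least squares residual vector, then $\hat g_k'V_k=mr_k/\|r\|^2$.

Given $X$, the vector $z=\sqrt{\gamma_{k_0}}\,r$ is normal with identity covariance on a space of dimension $\nu=m-J\ge m/2+5$. Its mean is $a=\vartheta\sqrt{\gamma_{k_0}}Md$. Put
$$q=\vartheta^2\gamma_{k_0}\|d\|^2,\qquad \lambda=\|a\|^2=\beta q.$$
Rotation invariance of $X$ gives $\beta\sim\mathrm{Beta}(\nu/2,J/2)$, so $E\beta^{-1}=(m-2)/(\nu-2)\lesssim1$.

Condition on $X$. Then $\|z\|^2$ is a $\chi^2_{\nu+2N}$ variable with $N\sim\mathrm{Poisson}(\lambda/2)$. Consequently,
$$E\|z\|^{-4}=E\frac1{(\nu+2N-2)(\nu+2N-4)}\lesssim\frac1{(m+\lambda)^2}.$$
The band contributes $m\,a'z/\|z\|^2$ to $\vartheta S_{\rm band}$. Gaussian integration by parts and Jensen's inequality give
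$$E\frac{a'z}{\|z\|^2}=1-E\frac{\nu-2}{\nu-2+2N}=\lambda E\frac1{\nu+2N}\ge\frac{\lambda}{m+\lambda}.$$
The gradient of $a'z/\|z\|^2$ has norm $\|a\|/\|z\|^2$. By the Gaussian Poincaré inequality, the contribution has conditional variance at most $Cm\lambda/(m+\lambda)$.

Next, $d_k=2\cos(\pi jT_0/T)d_{k\pm j}-d_{k\pm2j}$. Square this identity and average over $1\le j\le(m-1)/4$, choosing the direction that stays in the band. This gives $\max_kd_k^2\lesssim\|d\|^2/m$. Taking expectations over $X$ as well,
$$E\sum_{k\in\text{band}}(\vartheta d_k\hat g_k'V_k)^2\lesssim mq\,E\|z\|^{-2}\lesssim E\frac{mq}{m+\beta q}\lesssim\frac{mq}{m+q}. \tag{6}$$

**Step 4:** combine the bands.

Define
$$R=\sum_{\text{bands}}\frac{mq}{m+q}\ge\frac12\sum_{\text{bands}}\min(m,q),\qquad R_X=\sum_{\text{bands}}\frac{m\lambda}{m+\lambda}.$$
We claim that $\vartheta^2I\to\infty$ implies $R\to\infty$. Note that $q\ge\vartheta^2I\sum_{k\in\text{band}}\iota_k$. Passing to subsequences, there are two cases.

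If $\vartheta^2I\iota_1\to\infty$, Lemma A.1 gives $q\to\infty$ on every fixed band, and the claim follows. If $\vartheta^2I\iota_1$ is bounded, so is $\vartheta^2I\iota_k$ for each fixed $k$. For any fixed $m_1$, the sum of $q$ over bands of length at least $m_1$ then diverges. Hence $\liminf R\ge m_1/2$, and the claim follows again.

The Cauchy–Schwarz inequality gives
$$R^2\le R_X\sum_{\text{bands}}\beta^{-1}\frac{mq}{m+q},$$
so $R/R_X=O_P(1)$. The bands are independent. By Step 3 and Chebyshev's inequality, $\vartheta S_{\rm band}\ge R_X/2$ with probability tending to one. Together with (6), this shows
$$H:=S_{\rm band}\Big/\Big\{\sum_k(d_k\hat g_k'V_k)^2\Big\}^{1/2}\to\infty$$
in probability. On $\{H>0\}$, Hoeffding's inequality gives $\hat p\le e^{-H^2/2}$. ∎

### A.3 Proof of Lemma 1

The hypotheses give $\gamma_k\asymp1$. Since $\sum_kd_k^2=1$ and $d_k^2\le2/T$, we have $I\asymp1$ and $\iota_1\lesssim1/T$.

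Within a band, the entries of $\Omega_k$ vary by $O(m/T)$. Let $\epsilon_T=m/T+\sqrt{\log(JT)/m}$. By Bernstein's inequality and a union bound, with probability tending to one, all entries of $\hat\Sigma-\Omega_k$ are $O(\epsilon_T)$, for all bands and all $k$ in them.

The vector $b_k=g_k/\gamma_k$ is feasible, and every $b$ with first coordinate one satisfies
$$b'\Omega_kb=1/\gamma_k+(b-b_k)'\Omega_k(b-b_k).$$
Feasible vectors have $\ell_1$-norm at most $1+K$. With $k_0$ the first frequency of the band, it follows that, uniformly,
$$\hat b'\hat\Sigma\hat b=1/\gamma_k+O(\epsilon_T),\qquad(\hat b-b_{k_0})'\hat\Sigma(\hat b-b_{k_0})=O(\epsilon_T),$$
$$(b_{k_0}-b_k)'\Omega_k(b_{k_0}-b_k)=O(m/T).$$
The last two bounds and Markov's inequality give $T^{-1}\sum_k\{(\hat b-b_k)'V_k\}^2=o_P(1)$. Also $T^{-1}\sum_k(b_k'V_k)^2=O_P(1)$. The first bound then gives $T^{-1}\sum_k\{(\hat g_k-g_k)'V_k\}^2=o_P(1)$, which implies Assumption 3. ∎

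### A.4 Proof of Theorem 3

Let $X_T$ stack, over $k\in\mathcal F$, the blocks
$$\Big(\sum_{t<T}\psi_k(t)\eta_{t+1},\ \sum_{t\le T}\phi_k(t)\varepsilon_t\Big).$$
Even cosines annihilate constants and linear trends. By (2), $\tilde Z_k$ is therefore a linear function of the $k$th block.

It suffices to show that $X_T$ converges in total variation to a centered Gaussian vector with independent blocks. Under that limit, $\hat p_U$ is uniform for all loadings and statistics, as in Theorem 1.

**Step 1:** weak convergence.

Extend the weight sequences by zero. A fixed time shift changes each of them by $o(1)$ in Euclidean norm. They are also asymptotically orthonormal, because $\int_0^1\cos(\pi kx)\sin(\pi lx)\,dx=0$ for even $k,l$.

The autocovariances are summable. Hence $\Sigma_T=\operatorname{Var}(X_T)$ converges to a nonsingular block diagonal matrix $\Sigma$, built from the two long-run covariance matrices. Write $X_T=\sum_iM_i\xi_i$. Since $\sup_i\|M_i\|\lesssim T^{-1/2}$, the Lindeberg theorem gives $X_T\Rightarrow X\sim N(0,\Sigma)$.

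**Step 2:** convergence in total variation.

Given $x$, put $h_i=M_i'\Sigma_T^{-1}x$. Then $\sum_iM_ih_i=x$ and $\sum_i\|h_i\|^2\lesssim\|x\|^2$. Moreover,
$$\int\big(\sqrt{f(y-h)}-\sqrt{f(y)}\big)^2dy\le\|h\|^2\int\|\nabla\sqrt f\|^2.$$
Squared Hellinger distance is subadditive over products. Shifting each $\xi_i$ by $h_i$ therefore shows that $d_{TV}(X_T+x,X_T)\lesssim\|x\|$.

Let $\zeta$ be an independent standard normal vector. Then $d_{TV}(X_T+\epsilon\zeta,X_T)\lesssim\epsilon$. For fixed $\epsilon>0$, Step 1 gives pointwise convergence of the density of $X_T+\epsilon\zeta$ to that of $X+\epsilon\zeta$. Scheffé's lemma gives convergence in total variation. Now let $\epsilon\to0$. ∎

### A.5 Proof of Theorem 4

We may replace $\tilde Z$ by $s\tilde Z$ and condition on $\tilde Z$. The residuals become $\hat u_t=\sum_ks_k\tilde u_k\phi_k(t)$. Put $\rho_k=\tilde u_k^2/\|\hat u\|^2$. By (2), $DW=\sum_k\omega_k\rho_k$. Thus $\hat\sigma$, $DW$ and $\kappa$ do not depend on $s$.

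**Part (a).** Since $T\phi_k(T)^2=2-\omega_k/2$, the conditional variance of $\hat u_T$ is $\hat\sigma^2(2-DW/2)$. This proves the identity, and Hoeffding's inequality gives the tail bound.

**Part (b).** The coefficients of the signs in $\hat u_t/\hat\sigma$ are at most $\sqrt{2\kappa}$ in absolute value. Hence $\hat u_T/\hat\sigma\Rightarrow N(0,2-D/2)$.

Let $c(h)=\sum_k\rho_k\cos(\pi kh/T)$. The conditional covariance of $\hat u_t/\hat\sigma$ and $\hat u_{t'}/\hat\sigma$ is $c(t-t')+c(t+t'-1)$. We have $c(0)=1$, and by orthogonality
$$\sum_{h=0}^{2T-1}c(h)^2=T\sum_k\rho_k^2\le T\kappa.$$

Draw $t$ and $t'$ independently and uniformly from $\{1,\dots,T\}$. Each of $t-t'$, $t+t'-1$, $2t-1$ and $2t'-1$ takes any value modulo $2T$ with probability at most $1/T$. The conditional covariance matrix of $(\hat u_t,\hat u_{t'})/\hat\sigma$ therefore tends to the identity in probability. By the Lindeberg theorem, this pair converges in law to two independent standard normals.

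The empirical distribution function $\hat F$ of the $\hat u_t/\hat\sigma$ thus satisfies $E\hat F(x)\to\Phi(x)$ and $E\hat F(x)^2\to\Phi(x)^2$. It converges to $\Phi$ in probability, uniformly by monotonicity. Hence
$$\hat p_{\rm CWZ}=2\bar\Phi(|\hat u_T|/\hat\sigma)+o_P(1),$$
and the result follows. ∎

### A.6 Proof of Theorem 5

In Steps 1–3, the data are the Gaussian walks $\sigma_jW_j(t)$. Then $\tilde Z_{kj}=\sigma_j\zeta_{kj}/\sqrt{\omega_k}$, with iid standard normal $\zeta_{kj}$ and $\omega_k^{-1/2}\asymp T/k$. Put $L=\log J$ and $n=\lceil L^{3/4}\rceil$. Bounds on random variables hold with probability tending to one.

**Step 1:** bound the residual norm from below.

Let $m=\lceil C_1L\rceil$, which is less than $T$ for large $T$, and write $\zeta_j=(\zeta_{kj})_{k\le m}$. Then $\|\zeta_1\|\ge\sqrt m/2$ and $\max_{j\ge2}|\zeta_j'\zeta_1|/\|\zeta_1\|\le2\sqrt L$. For a large constant $C_1$, projecting on $\zeta_1$ gives
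$$\Big\|\sigma_1\zeta_1-\sum_{j\ge2}w_j\sigma_j\zeta_j\Big\|\ge\sqrt L\qquad\text{whenever }\|w\|_1\le1.$$
Therefore
$$\|\hat u\|\ge\sqrt{L/\omega_m}\gtrsim T/\sqrt L. \tag{7}$$

**Step 2:** control the frequencies above $n$.

Let $\hat b^{(k)}$ minimize the criterion with frequency $k$ omitted. Comparing the two minimizations gives $|\tilde u_k|\le|\tilde Z_k'\hat b^{(k)}|$. Given the other frequencies, $\tilde Z_k'\hat b^{(k)}$ is centered normal with variance $O(1/\omega_k)$. Hence
$$\sum_k\omega_k\tilde u_k^2=O_P(T),\qquad\sum_{k>n}\tilde u_k^4=O_P(T^4/n^3).$$
By (7), $DW=O_P(L/T)$ and $\max_{k>n}\tilde u_k^4/\|\hat u\|^4=O_P(L^2/n^3)$. Both tend to zero.

**Step 3:** control the frequencies up to $n$.

Now write $\zeta_j=(\zeta_{kj})_{k\le n}$. Gaussian concentration gives $\max_j\|\zeta_j\|\le2\sqrt L$. Take a $1/4$-net of the unit sphere with at most $9^n$ points. Except with probability $9^n\exp\{-J\bar\Phi(\sqrt L)\}\to0$, each net point $v$ has $\max_{j\ge2}v'\zeta_j\ge\sqrt L$.

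It follows that $\max_{j\ge2}v'\zeta_j\ge\sqrt L/2$ for every unit vector $v$. The convex hull of $\{\sigma_j\zeta_j\}_{j\ge2}$ thus contains a centered ball of radius $2c_0\sqrt L$, for a constant $c_0>0$. In contrast, $\|\sigma_1\zeta_1\|=o_P(\sqrt L)$.

So for each $k\le n$ and each choice of sign, there are simplex weights whose vector $x$ of residual transforms satisfies
$$x_k=\pm c_0\sqrt{L/\omega_k},\qquad x_l=0\quad(l\le n,\ l\ne k).$$
Choose these weights as measurable functions of the first $n$ frequencies. Conditionally, the $x_l$ with $l>n$ are independent centered normals with variances $O(T^2/l^2)$. Gaussian concentration and a union bound over the $2n$ choices give $\|(x_l)_{l>n}\|\lesssim T/\sqrt n$.

The vector $\tilde u$ has minimal norm in a convex set that contains $x$, so $\tilde u'x\ge0$. Choosing the sign of $x_k$ opposite to that of $\tilde u_k$ yields
$$|\tilde u_k|\sqrt L\,T/k\lesssim\|\hat u\|\,T/\sqrt n.$$
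Thus $\max_{k\le n}|\tilde u_k|/\|\hat u\|\lesssim\sqrt{n/L}\to0$. With Step 2, this gives $\kappa\to0$, and Theorem 4(b) applies with $D=0$.

**Step 4:** remove Gaussianity.

Let $\hat u^\circ$ be the residual vector for the Gaussian walks, with scale $\hat\sigma^\circ$, and put $\Delta=\hat u-\hat u^\circ$. The two residual vectors are the minimal-norm points of convex sets at Hausdorff distance $\epsilon=O_P(\sqrt T r_T)$. Their first-order conditions give
$$\hat u'(\hat u^\circ-\hat u)\ge-\epsilon\|\hat u\|,\qquad (\hat u^\circ)'(\hat u-\hat u^\circ)\ge-\epsilon\|\hat u^\circ\|.$$
Both norms are $O_P(T)$, since a single control is feasible. Adding the two inequalities,
$$\|\Delta\|^2=O_P(T^{3/2}r_T)=o_P\{T^2/\log^3(JT)\}. \tag{8}$$
By (7), $\|\Delta\|=o_P(\|\hat u^\circ\|)$.

A union bound over Brownian increments gives $|\Delta_t-\Delta_T|\lesssim\sqrt{(T-t)\log(JT)}+O_P(r_T)$, uniformly in $t$. Averaging over the last $\ell$ periods,
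$$|\Delta_T|\le\|\Delta\|/\sqrt\ell+C\sqrt{(\ell-1)\log(JT)}+O_P(r_T).$$
Take $\ell=\lceil aT/\log^2(JT)\rceil$, apply (8), and then let $a\to0$. This gives $\Delta_T=o_P(\sqrt{T/L})=o_P(\hat\sigma^\circ)$.

The limits obtained for $\hat u^\circ$ therefore hold for $\hat u$ as well. That is, $\kappa\to0$, $DW\to0$ and $\hat F\to\Phi$ in probability, and $\hat u_T/\hat\sigma\Rightarrow N(0,2)$. The last two limits give the stated size of the CWZ test. The first two show that the sign-change distribution of $\hat u_T/\hat\sigma$ converges to $N(0,2)$, which matches its sampling distribution. The sign-change test thus has limiting size $\alpha$. ∎
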